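# The Optimal One-Pass Ratio for Budget Allocation on the Integer Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract:** One-pass streaming algorithms maximize a monotone DR-submodular function under a cardinality constraint with ratio $1/2-\epsilon$. Their standard benchmark is budget allocation in the bipartite influence model. We determine how far the ratio can be improved on this benchmark when all activation probabilities are at most a known constant $p$. The answer is a number $\rho(p)$ given by an explicit recursion. It equals $1/2$ at $p=1$, exceeds $1/2$ for every $p<1$, exceeds $1-1/\mathrm e$ for $p\le 1/10$, and is always below $0.682$. For budget $k$, a randomized one-pass algorithm attains $\rho(p)-\epsilon$ in expectation while holding $O(\epsilon^{-3}k\log(k/\epsilon))$ of the $n$ sources. It needs only a value oracle, which it may query at infeasible vectors. For every sufficiently large fixed $k$, the ratio $\rho(p)+\epsilon$ requires $\Omega(n\log n)$ bits of memory, even if each source arrives with its list of probabilities. When these lists are available, we determine the optimal ratio for every nondecreasing concave response to repeated exposure.

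**Keywords:** DR-submodular function; integer lattice; budget allocation; streaming algorithm; lower bound

**MSC:** 68W25; 68W27; 68Q17; 90C27

## 1. Introduction

Submodular functions on the integer lattice describe decisions in which an element can be chosen several times. Let $\chi_e$ be the unit vector of $e\in E$. A function $f:\mathbb Z_+^E\to\mathbb R_+$ is *monotone DR-submodular* if
$$f(\mathbf x+\chi_e)-f(\mathbf x)\ \ge\ f(\mathbf y+\chi_e)-f(\mathbf y)\ \ge\ 0\qquad\text{for all }\mathbf x\le\mathbf y,\ e\in E .$$
The main example is budget allocation in the *bipartite influence model* [2,3]. Each unit of budget given to a source $e\in E$ activates a target $t\in T$ with probability $p_{et}$. The expected number of activated targets is
$$f(\mathbf x)=\sum_{t\in T}\Big(1-\prod_{e\in E}(1-p_{et})^{\mathbf x(e)}\Big).\tag{1}$$

Nguyen, Pham, Le and Snášel [1] give two streaming algorithms for monotone DR-submodular maximization under a cardinality constraint. StrDRS1 has ratio $1/2-\epsilon$ in one pass, and StrDRS2 has ratio $1-1/\mathrm e-\epsilon$ in $O(1/\epsilon)$ passes. They evaluate both on (1).

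For general functions, no one-pass algorithm with small memory beats $1/2$ [6]. The hard instances, however, are coverage functions. They correspond to $p_{et}\in\{0,1\}$, where a second unit on a source is worthless and the lattice plays no role. Multiplicities matter when the probabilities are smaller, as with the relative word frequencies used in one experiment of [1]. We therefore ask for the best one-pass ratio when every $p_{et}$ is at most $p$.

**Our contribution.** We answer this question in a more general model. A target that is exposed $j$ times is worth $\varphi(j)$, where $\varphi$ is nondecreasing and concave. Model (1) is the case $\varphi(j)=\min\{j,1\}$. Definition 3 introduces a constant $\rho(\varphi,p)$, written $\rho(p)$ for model (1). The algorithms know $\varphi$ and $p$.

- If sources arrive with their lists of probabilities, one pass and $O(\epsilon^{-3}k\log(k/\epsilon))$ held sources give expected ratio $\rho(\varphi,p)-\epsilon$ (Theorem 1). For general $\varphi$ this is a memory bound, with no claim about running time.
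- For model (1), we compute $\rho(p)$ by a recursion. We show that $\rho(p)>1/2$ for $p<1$ and that $(2-p)/3\le\rho(p)<0.682$ (Theorem 2). Thus for $p\le1/10$, one pass gives a better guarantee than the multi-pass guarantee of StrDRS2.
- For model (1), the lists are not needed. For fixed $p$ and $\epsilon$, it suffices to make $O(k\log^3(2nk))$ value queries per source, possibly at infeasible vectors (Theorem 3). This is more than StrDRS1 uses.
- For large $k$ and sufficiently large $n$, the ratio $\rho(\varphi,p)+\epsilon$ requires $\Omega(n\log n/k^2)$ bits. An algorithm that outputs only sources it holds must hold $\Omega(n/k^2)$ of them (Theorem 4).

**Table 1.** Guarantees and barriers for model (1) with probabilities at most $p$.

| Reference | Passes | Ratio | Range |
|---|---|---|---|
| Zhang et al. [5]; StrDRS1 [1] | 1 | $1/2-\epsilon$ | all $p$ |
| StrDRS2 [1] | $O(1/\epsilon)$ | $1-1/\mathrm e-\epsilon$ | all $p$ |
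| Feldman et al. [6] | 1 | $1/2+\epsilon$ is impossible in small memory | $p=1$ |
| Theorem 3 | 1 | $\rho(p)-\epsilon$ in expectation | every fixed $p$ |
| Theorem 4 | 1 | $\rho(p)+\epsilon$ is impossible in small memory | every fixed $p$ |

**Organization.** Section 2 discusses earlier work, and Section 3 defines the problem and the constant $\rho$. Section 4 gives the algorithm and evaluates its ratio. Section 5 proves the matching lower bound. Section 6 lists open questions.

## 2. Related Work

Alon et al. [2] introduced budget allocation, and Soma et al. [3] studied it through lattice submodularity. Soma and Yoshida [4] gave polynomial-time $(1-1/\mathrm e-\epsilon)$-approximations for monotone DR-submodular maximization. Barman, Fawzi and Fermé [12] determined the offline approximability of coverage with a sublinear concave response. When all nonzero probabilities in (1) equal $p$, their ratio is $(1-\mathrm e^{-p})/p$, which tends to $1$ as $p\to0$. We use their comparison with Poisson variables, together with pipage rounding [17].

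Badanidiyuru et al. [7] obtained the one-pass ratio $1/2-\epsilon$ for set functions by running a geometric grid of thresholds. The lattice algorithms of [1,5] use this grid, and so does ours. Maintaining a fractional solution during the stream is also an existing technique; see [16]. Ratios above $1/2$ are known for random arrival order [9], and for coverage with memory nearly linear in the number of sets [10,11]. Hajiaghayi, Mittal and Monemizadeh [8] recently settled the one-pass ratios for general monotone submodular functions under matroid and knapsack constraints. For model (1) with $p<1$, adversarial order and $\tilde O(k)$ held sources, we know of no earlier guarantee above $1/2$.

Two works are closest to our proofs. Feldman, Norouzi-Fard, Svensson and Zenklusen [6] proved the barrier $1/2$ with a sequence of batches, each hiding one useful element among decoys. We adopt that design. Devanur and Jain [13] characterized the optimal competitive ratio of online matching with concave returns by a differential equation. Inequality (3) below adapts their primal–dual condition, and our schedules play the role of their triangular instances. Related designs of surrogate objectives appear in [14,15].

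Our setting differs from online matching in two ways. First, integrality produces two different response curves, one for the algorithm and one for the optimum. Second, a streaming algorithm may distribute its whole budget after the last arrival. The lower bound must therefore choose the densities of the batches so that no such distribution helps.

## 3. Preliminaries

### 3.1. Notation

We write $n=|E|$, $\|\mathbf y\|_1=\sum_e\mathbf y(e)$ and $f(\chi_e\mid\mathbf x)=f(\mathbf x+\chi_e)-f(\mathbf x)$. Poisson and binomial variables are denoted by $\mathrm{Poi}$ and $\mathrm{Bin}$. The symbol $\log$ is the binary logarithm, and $\mathrm e$ is Euler's number.

Throughout, $p\in(0,1]$, and $\varphi:\mathbb Z_+\to\mathbb R_+$ is nondecreasing and concave with $\varphi(0)=0$ and $\varphi(1)=1$.

**Table 2.** Frequently used notation.

| Notation | Description |
|---|---|
| $\Phi(z)$ | $\mathbb E\,\varphi(\mathrm{Poi}(z))$ |
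| $u(a)$ | the piecewise linear interpolation of $u(mp)=\mathbb E\,\varphi(\mathrm{Bin}(m,p))$, $m\in\mathbb Z_+$ |
| $z_t(\mathbf y)$ | the load $\sum_e p_{et}\mathbf y(e)$ of target $t$, for $\mathbf y\in\mathbb R_+^E$ |
| $P(\mathbf y)$ | $\sum_t\Phi(z_t(\mathbf y))$ |
| $F(\mathbf y)$ | the expectation of $f$ when each coordinate of $\mathbf y$ is independently rounded up or down, preserving its mean |

With $N=\mathrm{Poi}(z)$, we have $\Phi'(z)=\mathbb E[\varphi(N+1)-\varphi(N)]$. This derivative lies in $(0,1]$ and is nonincreasing, so $\Phi$ and $P$ are concave. Also, $0\le u(a)\le a$ and $u(p)=p$.

### 3.2. Definitions

**Definition 1 (Budget allocation).** An instance consists of probabilities $p_{et}\in[0,p]$, integer capacities $\mathbf B(e)\ge1$ and an integer budget $k\ge1$. The objective is
$$f(\mathbf x)=\sum_{t\in T}\mathbb E\,\varphi(N_t),\qquad N_t=\sum_{e\in E}\mathrm{Bin}(\mathbf x(e),p_{et}),$$
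where the binomial variables are independent. A vector is *feasible* if $\mathbf 0\le\mathbf x\le\mathbf B$ and $\|\mathbf x\|_1\le k$. We let $\mathbf o$ be a best feasible integer vector and put $\mathrm{OPT}=f(\mathbf o)$.

Since $f(\chi_e\mid\mathbf x)=\sum_tp_{et}\mathbb E[\varphi(N_t+1)-\varphi(N_t)]$, the function $f$ is monotone DR-submodular. In particular, $f(\chi_e)=\sum_tp_{et}$.

**Definition 2 (Streaming models).** Sources arrive once, with their capacities, in an order fixed in advance. The algorithm holds some of them and cannot recover a discarded source. In the *list model*, source $e$ comes with $(p_{et})_{t\in T}$. In the *oracle model*, the algorithm can only evaluate $f$ at vectors of $\mathbb Z_+^E$ supported on the held sources and the current source, and its output must be supported on held sources.

**Definition 3 (The constant $\rho$).** A *schedule* is a continuous nondecreasing function $L:\mathbb R_+\to\mathbb R_+$ with $L(0)=0$ and finitely many linear pieces. Put
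$$\alpha(L)=\int_0^\infty \mathrm e^{-s}\Phi(L(s))\,ds,\qquad \beta(L)=\int_0^\infty \mathrm e^{-s}u(L'(s))\,ds,\qquad \rho(\varphi,p)=\inf_{L\not\equiv0}\frac{\alpha(L)}{\beta(L)}.\tag{2}$$

The schedule $L(s)=ps$ shows that $\rho\le1$. The next two lemmas are standard [12,17,18], and we include their short proofs.

**Lemma 1.** *Let $N$ be a sum of independent Bernoulli variables whose means are at most $p$ and add up to $z$. Then $\Phi(z)\le\mathbb E\varphi(N)\le u(z)$.*

**Proof.** A concave function $h$ on $\mathbb Z_+$ satisfies $h(j)\le h(0)+j(h(1)-h(0))$. Hence replacing a Bernoulli summand by a Poisson variable of the same mean cannot increase $\mathbb E\varphi(N)$. Replacing all summands gives the first inequality.

As a function of the means, $\mathbb E\varphi(N)$ is multi-affine with nonpositive mixed second derivatives. It is therefore convex when two means vary with their sum fixed. Without decreasing it, we can move the means until at most one lies in $(0,p)$. Its value is then $u(z)$. ∎

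**Lemma 2.** *A feasible $\mathbf y\in\mathbb R_+^E$ can be randomly rounded, without queries, to a feasible integer vector $\mathbf x\le\lceil\mathbf y\rceil$ with $\mathbb Ef(\mathbf x)\ge F(\mathbf y)\ge P(\mathbf y)$. In particular, $P(\mathbf y)\le F(\mathbf y)\le\mathrm{OPT}$.*

**Proof.** While two coordinates $e,e'$ are fractional, move along $\chi_e-\chi_{e'}$ or its negative until one of them is an integer. Choose the direction at random so that the mean is preserved. On each unit cube, $F$ is multi-affine with nonpositive mixed second derivatives, so its expectation does not decrease.

Round a last fractional coordinate at random, again preserving its mean. The result has norm at most $\lceil\|\mathbf y\|_1\rceil\le k$. Finally, under independent rounding each $N_t$ is a sum of independent Bernoulli variables with total mean $z_t(\mathbf y)$. Lemma 1 gives $F(\mathbf y)\ge P(\mathbf y)$. ∎

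## 4. Proposed Algorithm

The algorithms of [1,5,7] compare a marginal gain with a threshold. Ours uses the *score*
$$h_e(\mathbf y)=\sum_{t\in T}p_{et}\,g(z_t(\mathbf y)),$$
where the weight $g$ depends only on $\varphi$, $p$ and the desired accuracy.

### 4.1. Admissible Weights

**Definition 4.** Let $g:\mathbb R_+\to[0,1]$ be nonincreasing, and put $\psi(z)=\int_0^zg$. We call $g$ *$C$-admissible* for a continuous function $v:\mathbb R_+\to\mathbb R_+$ if
$$v(a)+\psi(z)\ \le\ C\,\Phi(z)+a\,g(z)\qquad\text{for all }a,z\ge0.\tag{3}$$

**Lemma 3.** *If $g$ is $C$-admissible for $v$, then $\int_0^\infty \mathrm e^{-s}v(L'(s))\,ds\le C\alpha(L)$ for every schedule $L$. Equality holds if (3) is tight at $(a,z)=(L'(s),L(s))$ for almost all $s$.*

**Proof.** Substitute $(L'(s),L(s))$ in (3), multiply by $\mathrm e^{-s}$ and integrate. The expression $\mathrm e^{-s}(L'g(L)-\psi(L))$ is almost everywhere the derivative of $\mathrm e^{-s}\psi(L(s))$. This function is locally Lipschitz and vanishes at $0$ and at infinity. ∎

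**Lemma 4.** *We have $\rho(\varphi,p)\ge1/2$, and some weight is $(1/\rho(\varphi,p))$-admissible for $u$.*

**Proof.** For integers $j,N\ge0$,
$$\varphi(j)\le\varphi(N+j)\le\varphi(N)+j\,(\varphi(N+1)-\varphi(N)).$$
The value $u(a)$ equals $\mathbb E\varphi(j)$ for a random integer $j$ of mean $a$. Taking an independent $N=\mathrm{Poi}(z)$ gives $u(a)\le\Phi(z)+a\Phi'(z)$. Thus $\Phi'$ is $2$-admissible for $u$, and Lemma 3 gives $\rho\ge1/2$.

Now let $C=1/\rho$ and define
$$V(z)=\inf_L\int_0^\infty \mathrm e^{-s}\big[C\,\Phi(z+L(s))-u(L'(s))\big]\,ds,$$
where the zero schedule is allowed. By (2), $0\le V(z)\le C\Phi(z)$. The function $V$ is concave, nondecreasing and $C$-Lipschitz, because it is an infimum of such functions.

Restricting to schedules that have slope $a$ on $[0,\delta]$ gives
$$V(z)\le\int_0^\delta \mathrm e^{-s}\big[C\Phi(z+as)-u(a)\big]\,ds+\mathrm e^{-\delta}V(z+a\delta).$$
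The two sides agree at $\delta=0$, so the right derivative of the right side at $0$ is nonnegative. That is,
$$u(a)+V(z)\le C\Phi(z)+aV'_+(z).$$
Take $g=\min\{1,V'_+\}$, so that $\psi\le V$. Where $V'_+(z)\le1$, the last inequality gives (3). Elsewhere, (3) follows from $u(a)\le a$ and $\psi\le C\Phi$. ∎

### 4.2. Streaming Algorithm with Approximation Ratio $\rho-\epsilon$

**Algorithm description.** Fix $\eta\le1/4$ with $1/\eta$ an integer. The algorithm uses a procedure $\mathrm{Test}(e,\mathbf y,\theta)$. A call is *correct* if acceptance implies $h_e(\mathbf y)\ge(1-\eta)\theta$ and rejection implies $h_e(\mathbf y)\le(1+\eta)\theta$. In the list model, the procedure computes the score and compares it with $\theta$.

Each threshold has a fractional vector, which may exceed the budget by a factor of $1/\eta$. At the end, we interpolate between a vector that overspends and one that does not.

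**Algorithm 1: WeightedSieve**

**Input:** the stream, $k$, $\eta$ and a weight $g$. **Output:** a feasible integer vector.

1. Set $\mu\leftarrow0$.
2. For each arriving source $e$:
   - Set $\mu\leftarrow\max\{\mu,f(\chi_e)\}$ and $\Theta\leftarrow\{(1+\eta)^i: i\in\mathbb Z,\ \eta\mu/k\le(1+\eta)^i\le2\mu\}$.
   - Delete the vectors of thresholds that left $\Theta$. Set $\mathbf y^\theta\leftarrow\mathbf 0$ for each new threshold.
   - For each $\theta\in\Theta$, let $i^*=\min\{\mathbf B(e),\,k/\eta-\|\mathbf y^\theta\|_1\}/\eta$. By binary search, find $i\in\{0,\dots,i^*\}$ that meets both conditions below, and add $i\eta\chi_e$ to $\mathbf y^\theta$:
     - $i=0$, or $\mathrm{Test}(e,\mathbf y^\theta+(i-1)\eta\chi_e,\theta)$ accepted;
     - $i=i^*$, or $\mathrm{Test}(e,\mathbf y^\theta+i\eta\chi_e,\theta)$ rejected.
3. If $\mu=0$, return $\mathbf 0$.
4. If all vectors have norm at most $k$, let $\mathbf y$ be the vector of the smallest threshold. Otherwise, let $\theta_1$ be the largest threshold with $\|\mathbf y^{\theta_1}\|_1>k$, and let $\theta_2=(1+\eta)\theta_1$. Choose $\lambda\in[0,1]$ so that $\mathbf y=\lambda\mathbf y^{\theta_1}+(1-\lambda)\mathbf y^{\theta_2}$ has norm $k$.
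5. Round $\mathbf y$ by Lemma 2 and return the result.

The binary search keeps an accepted lower endpoint and a rejected upper endpoint, with initial sentinels $-1$ and $i^*$. It does not need the answers to be monotone.

If the tests are correct, $\theta_2\in\Theta$. Indeed, the largest threshold satisfies $(1-\eta)\theta>\mu\ge h_e$, so its vector is zero. If an incorrect test leaves step 4 undefined, the algorithm returns $\mathbf 0$.

**Theoretical analysis.** In Lemmas 5 and 6, we assume that all tests are correct, that $\mu>0$, and that
$$C\ge1\text{ and }g\text{ is }C\text{-admissible for some }v\text{ with }v(p)=p\text{ and }v\ge(1-\eta)u.\tag{4}$$
A vector is *full* if its norm is $k/\eta$.

**Lemma 5.** *Let $\theta$ belong to the final set $\Theta$, let $\mathbf y$ be its final vector, and put*
$$\Lambda(\theta)=(1+\eta)C\,P(\mathbf y)+\theta\big((1+\eta)k-(1-\eta)\|\mathbf y\|_1\big).$$
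*Then $(1-\eta)\theta\|\mathbf y\|_1\le(1+\eta)CP(\mathbf y)$, and hence $\Lambda(\theta)\ge0$. If $\mathbf y$ is not full, then $\Lambda(\theta)\ge(1-\eta)\mathrm{OPT}$.*

**Proof.** View each addition of $i\eta\chi_e$ as $i$ steps of size $\eta$. Scores are nonincreasing in the vector. So the score of $e$ just before each of these steps is at least $\max\{(1-\eta)\theta,\,h_e(\mathbf y)\}$. Let $W_e$ be $\eta$ times the sum of these scores, and let $W=\sum_eW_e$. Then $W\ge(1-\eta)\theta\|\mathbf y\|_1$.

Write $z_t=z_t(\mathbf y)$. The contribution of target $t$ to $W$ is a left Riemann sum of $g$ on $[0,z_t]$ with mesh at most $\eta p$. It is therefore at most $\psi(z_t)+\eta p(1-g(z_t))$. Inequality (3) with $a=p$ gives $p(1-g(z))\le C\Phi(z)$, and with $a=0$ it gives $\psi\le C\Phi$. Hence
$$W\le\sum_t\psi(z_t)+\eta CP(\mathbf y)\le(1+\eta)CP(\mathbf y).\tag{5}$$
This proves the first claim.

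Suppose that $\mathbf y$ is not full. We show that every source satisfies
$$\mathbf o(e)\,h_e(\mathbf y)\le(1+\eta)\theta\,\mathbf o(e)+\big[W_e-(1-\eta)\theta\,\mathbf y(e)\big].\tag{6}$$
The bracket is at least $\mathbf y(e)\max\{0,\,h_e(\mathbf y)-(1-\eta)\theta\}$.

*Case 1: $\mathbf y(e)=\mathbf B(e)$.* Then $\mathbf y(e)\ge\mathbf o(e)$, and the bound on the bracket gives (6).

*Case 2: $\mathbf y(e)<\mathbf B(e)$.* If $e$ arrived before $\theta$ was created, then $h_e(\mathbf y)\le f(\chi_e)<\theta/2$. Otherwise its search ended with a rejection at a vector below $\mathbf y$. Either way $h_e(\mathbf y)\le(1+\eta)\theta$, and (6) follows.

By Lemma 1, $\mathrm{OPT}\le\sum_tu(z_t(\mathbf o))$. Applying (3) with $a=z_t(\mathbf o)$ and $z=z_t$ gives
$$(1-\eta)\mathrm{OPT}\le\sum_tv(z_t(\mathbf o))\le CP(\mathbf y)-\sum_t\psi(z_t)+\sum_e\mathbf o(e)h_e(\mathbf y).$$
By (6) and the first inequality in (5), the right side is at most $\Lambda(\theta)$. ∎

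**Lemma 6.** *The vector chosen in step 4 is feasible and satisfies $P(\mathbf y)\ge(1/C-9\eta)\,\mathrm{OPT}$.*

**Proof.** Feasibility holds by construction.

*Case 1: all norms are at most $k$.* The smallest threshold satisfies $\theta k\le(1+\eta)\eta\mu$, and $\mu\le\mathrm{OPT}$. Lemma 5 gives $(1+\eta)CP(\mathbf y)\ge(1-3\eta)\mathrm{OPT}$, which suffices.

*Case 2: some norm exceeds $k$.* The vector $\mathbf y^{\theta_2}$ is not full. If $\mathbf y^{\theta_1}$ is full, then $\lambda\le\eta$. Whether or not it is full, Lemma 5 and the concavity of $P$ give
$$(1-\eta)^2\mathrm{OPT}\le\lambda\Lambda(\theta_1)+(1-\lambda)\Lambda(\theta_2)\le(1+\eta)CP(\mathbf y)+(1+\eta)\theta_2k-(1-\eta)\theta_1k .$$
The last two terms add up to at most $4\eta\theta_1k$.

Scaling $\mathbf y^{\theta_1}$ down to norm $k$ makes it feasible. By concavity and Lemma 2, $P(\mathbf y^{\theta_1})\le\|\mathbf y^{\theta_1}\|_1\mathrm{OPT}/k$. The first claim of Lemma 5 then gives $(1-\eta)\theta_1k\le(1+\eta)C\,\mathrm{OPT}$. Consequently,
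$$\frac{P(\mathbf y)}{\mathrm{OPT}}\ge\frac{(1-\eta)^2}{(1+\eta)C}-\frac{4\eta}{1-\eta}\ge\frac1C-9\eta .\qquad∎$$

**Theorem 1.** *For all $\varphi$, $p$ and $\epsilon\in(0,1/2)$, there is a randomized one-pass algorithm in the list model that holds $O(\epsilon^{-3}k\log(k/\epsilon))$ sources and returns a feasible integer vector with $\mathbb Ef(\mathbf x)\ge(\rho(\varphi,p)-\epsilon)\,\mathrm{OPT}$.*

**Proof.** Run Algorithm 1 with $\eta=1/\lceil10/\epsilon\rceil$ and the weight of Lemma 4. Condition (4) holds with $v=u$ and $C=1/\rho$. Lemmas 2 and 6 give the ratio. There are $O(\eta^{-1}\log(k/\eta))$ thresholds at any time, and each vector has at most $k/\eta^2$ nonzero coordinates. ∎

### 4.3. The Bipartite Influence Model

In this subsection $\varphi(j)=\min\{j,1\}$. Then $\Phi(z)=1-\mathrm e^{-z}$ and $u(mp)=1-(1-p)^m$. The slope of $u$ on $[(m-1)p,mp]$ is $(1-p)^{m-1}$.

#### 4.3.1. The Value of $\rho(p)$

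For $p<1$ and $m\ge1$, the function $Q_m(X)=X(X-1-mp)^{mp}$ is an increasing bijection from $[1+mp,\infty)$ to $\mathbb R_+$. Define
$$R_m(X)=Q_m^{-1}\big((1-p)^{1+mp}\,Q_m(X)\big).$$
This map is increasing, and $1+mp<R_m(X)<X$ whenever $X>1+mp$. For $M\ge1$, put
$$C_M=R_1\circ\dots\circ R_{M-1}(1+Mp),\qquad D_M=R_1\circ\dots\circ R_M(2+Mp).\tag{7}$$
In particular, $C_1=1+p$. For $p=1$ we use only $M=1$ and $C_1=2$. Let $u_M(a)=u(\min\{a,Mp\})$. Since $u\le1$, we have $u_M\ge(1-(1-p)^M)\,u$.

**Lemma 7.** *There is a weight $g$ that is $C_M$-admissible for $u_M$ and for which $\mathrm e^zg(z)$ is positive, continuous and eventually constant. Moreover,*
$$\frac{1-(1-p)^M}{C_M}\le\rho(p)\le\frac1{C_M}.\tag{8}$$

**Proof.** Put $X_{M-1}=1+Mp$ and $X_{m-1}=R_m(X_m)$ for $m=M-1,\dots,1$. Thus $X_0=C_M$. We define a schedule $L$ and a continuous function $X(s)$ in $M$ phases, starting from $X(0)=X_0$. In phase $m$,
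$$L'=mp,\qquad X'=X\,(X-1-mp).$$
For $m<M$, the function $X$ increases from $X_{m-1}>1+mp$, and the phase ends when it reaches $X_m$. This takes finite time. Phase $M$ lasts forever, with $X=1+Mp$.

Let $G(s)=C_M\mathrm e^{-L(s)}/X(s)$. Then $G(0)=1$ and $G'=(1-X)G<0$. Since $L$ is a bijection of $\mathbb R_+$, we can define $g$ by $g(L(s))=G(s)$. The function $\mathrm e^zg(z)=C_M/X$ has the stated properties.

In phase $m<M$, we have $(\ln Q_m(X))'=(1+mp)(X-1)$, so $G^{1+mp}Q_m(X)$ is constant. By the definition of $R_m$, the phase multiplies $G$ by exactly $1-p$. Hence $(1-p)^m\le G\le(1-p)^{m-1}$ in phase $m<M$, and $G\le(1-p)^{M-1}$ in phase $M$. Comparing with the slopes of $u_M$, we see that $a=L'(s)$ maximizes $u_M(a)-aG(s)$.

Consider the continuous function
$$\max_{a\ge0}\big(u_M(a)-aG(s)\big)+\psi(L(s)).$$
It vanishes at $s=0$. Inside each phase, its derivative is
$$L'(G-G')=L'GX=C_ML'\mathrm e^{-L}.$$
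It therefore equals $C_M\Phi(L(s))$. This proves (3), with equality along $L$.

Since $L'\le Mp$, Lemma 3 gives $\beta(L)=C_M\alpha(L)$, which is the upper bound in (8). Applying Lemma 3 to an arbitrary schedule and using $u_M\ge(1-(1-p)^M)u$ gives the lower bound. ∎

**Theorem 2.** *We have $\rho(1)=1/2$. For $0<p<1$ and every $M\ge1$,*
$$\frac12<\frac1{D_M}\le\rho(p)\le\frac1{C_M},\qquad\text{and}\qquad\rho(p)=\lim_{M\to\infty}\frac1{C_M}.$$
*For all $p\in(0,1]$,*
$$\frac{2-p}{3}\le\frac23\cdot\frac{1-\mathrm e^{-p}}p\le\rho(p)<0.682 .$$

**Proof.** The value at $p=1$, the bound $1/C_M$ and the limit follow from (8).

*The bound $1/D_M$.* For $p<1$,
$$Q_m(2+(m-1)p)=(2+mp-p)(1-p)^{mp}>(1-p)^{1+mp}Q_m(2+mp).$$
Thus $R_m(2+mp)<2+(m-1)p$, and so $2>D_1>D_2>\cdots$. Also $C_{M+1}\le D_M$, because $1+(M+1)p\le2+Mp$. Hence $1/\rho(p)=\lim_{M'}C_{M'}\le D_M<2$.

*The closed-form lower bound.* We exhibit a weight that is $\tfrac32$-admissible for $\Phi$. For $X\ge3/2$, let
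$$w=X-2+\frac3{4X},\qquad z=w-\ln\frac{2X}3 .$$
Their derivatives in $X$ are $w'=(4X^2-3)/(4X^2)$ and $z'=(2X-3)(2X+1)/(4X^2)$. Both functions increase from $0$ to infinity. Define $g(z)=\mathrm e^{-w}$.

We have $\max_{a\ge0}(\Phi(a)-a\mathrm e^{-w})=1-(1+w)\mathrm e^{-w}$. So the least slack in (3) is
$$\tfrac32(1-\mathrm e^{-z})-\psi(z)-1+(1+w)\mathrm e^{-w}.$$
It vanishes at $X=3/2$. Since $\tfrac32\mathrm e^{-z}=X\mathrm e^{-w}$, its derivative in $X$ is
$$\mathrm e^{-w}\big((X-1)z'-ww'\big)=\mathrm e^{-w}\,\frac{(2X-3)^2}{16X^3}\ge0 .$$
This proves admissibility. Next,
$$u(mp)=p\sum_{i=0}^{m-1}(1-p)^i\le p\sum_{i=0}^{m-1}\mathrm e^{-ip}=\frac p{1-\mathrm e^{-p}}\,\Phi(mp).$$
By the concavity of $\Phi$, the same bound holds between multiples of $p$. Lemma 3 now gives $\rho(p)\ge\frac23(1-\mathrm e^{-p})/p$, and $1-\mathrm e^{-p}\ge p-p^2/2$.

*The uniform upper bound.* Lemma 1 gives $u\ge\Phi$. Take schedules whose slopes increase pointwise to $2s$. By monotone convergence,
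$$\rho(p)\le\frac{1-\int_0^\infty \mathrm e^{-s-s^2}ds}{\int_0^\infty \mathrm e^{-s}(1-\mathrm e^{-2s})\,ds}=\frac32\Big(1-\frac{\sqrt\pi}2\,\mathrm e^{1/4}\operatorname{erfc}\tfrac12\Big)<0.682 .\qquad∎$$

**Table 3.** Approximate values obtained from (7). They are not used in any proof.

| $p$ | $1$ | $3/4$ | $1/2$ | $1/4$ |
|---|---|---|---|---|
| $\rho(p)$ | 0.500 | 0.554 | 0.599 | 0.639 |

#### 4.3.2. Implementation with a Value Oracle

**Algorithm description.** In the oracle model, the algorithm cannot see the targets or their loads. It recovers the score by querying at larger multiplicities. Let $\mathbf Z_j$ have independent coordinates $\mathbf Z_j(e')=\mathrm{Poi}(j\,\mathbf y(e'))$. Since $\mathbb E(1-q)^{\mathrm{Poi}(x)}=\mathrm e^{-qx}$, formula (1) gives
$$w_j:=\mathbb E\,f(\chi_e\mid\mathbf Z_j)=\sum_tp_{et}\,\mathrm e^{-jz_t(\mathbf y)}.\tag{9}$$
We approximate $g$ by a polynomial in $\mathrm e^{-z}$ and estimate each term of the resulting score by sampling (9).

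**Theorem 3.** *Fix $p\in(0,1]$ and $\epsilon\in(0,1/2)$. For model (1), a randomized one-pass algorithm in the oracle model achieves $\mathbb Ef(\mathbf x)\ge(\rho(p)-\epsilon)\,\mathrm{OPT}$. It holds $O(\epsilon^{-3}k\log(k/\epsilon))$ sources and makes $O_{p,\epsilon}(k\log^3(2nk))$ queries per source. The queried vectors may exceed the capacities and the budget.*

**Proof.** Let $\eta=1/\lceil10/\epsilon\rceil$, and take the least $M\ge1$ with $(1-p)^M\le\eta$. The weight $g$ of Lemma 7 satisfies (4) with $v=u_M$ and $C=C_M\le1/\rho(p)$.

We can write $g(z)=\mathrm e^{-z}\omega(\mathrm e^{-z})$, where $\omega$ is continuous on $[0,1]$ with minimum $\omega_0\in(0,1]$. Approximate $\omega$ within $\eta\omega_0/8$ by a polynomial. This gives constants $c_1,\dots,c_d$, depending only on $p$ and $\epsilon$, such that
$$\Big|\sum_{j=1}^dc_j\mathrm e^{-jz}-g(z)\Big|\le\frac\eta8\,g(z)\qquad\text{for all }z\ge0 .$$
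With $h=h_e(\mathbf y)$, it follows that $|\sum_jc_jw_j-h|\le\eta h/8$. Also, $w_j\le w_1\le h/\omega_0$.

Put $\delta=\eta\omega_0/(8\sum_j|c_j|)<1$. Each sample of $f(\chi_e\mid\mathbf Z_j)$ costs two queries and lies in $[0,\mu]$. By Bernstein's inequality, the mean $\hat w_j$ of $\ell$ independent samples satisfies
$$\Pr\big[\,|\hat w_j-w_j|>\delta(w_j+\theta)\,\big]\le2\exp\big(-\ell\delta^2\theta/(3\mu)\big).$$
Outside these events, $\hat h=\sum_jc_j\hat w_j$ satisfies $|\hat h-h|\le\eta(h+\theta)/4$. The test that accepts exactly when $\hat h\ge\theta$ is then correct.

Since $\mu/\theta\le k/\eta$, we can make the $i$-th test fail with probability at most $\eta/(2i^2)$ by using $O_{p,\epsilon}(k\log(2i))$ fresh samples. There are $O_\epsilon(\log^2(2k))$ tests per source, which gives the query bound. All tests are correct with probability at least $1-\eta$. By Lemmas 2 and 6, the expected ratio is at least $\rho(p)-10\eta$. The memory bound is that of Theorem 1. ∎

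## 5. Matching Lower Bound

We return to general $\varphi$. Fix $\varphi$, $p$ and $\epsilon\in(0,1)$, and write $\rho=\rho(\varphi,p)$.

### 5.1. The Hard Instances

**Instance description.** Choose a nonzero schedule $L$ that is constant after some time $s^*$ and satisfies $\alpha(L)\le(\rho+\epsilon/4)\beta(L)$. Such a schedule exists, because freezing a schedule at a late time changes $\alpha$ and $\beta$ arbitrarily little. Define
$$\kappa(s)=\int_s^\infty \mathrm e^{-\tau}\Phi'(L(\tau))\,d\tau,\qquad I_0=\int_0^{s^*}\kappa,\qquad I_1=\int_0^{s^*}\kappa L' .$$
The function $\kappa$ is positive, decreasing and $1$-Lipschitz. It is the marginal value of extra load at time $s$. We will make the density of the batch at time $s$ roughly proportional to $1/\kappa(s)$, so that a unit of budget has nearly the same marginal value in every batch.

For large $k$, put $r=\lfloor pkI_0/I_1\rfloor$ and $\sigma=I_0/r$. Choose $0=s_0<\dots<s_r=s^*$ with $\int_{s_{i-1}}^{s_i}\kappa=\sigma$. Set
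$$\Delta_i=s_i-s_{i-1},\qquad q_i=1-\mathrm e^{-\Delta_i},\qquad a_i=\frac1\sigma\int_{s_{i-1}}^{s_i}\kappa L' .$$
We have $\Delta_i\le\sigma/\kappa(s^*)$ and $\Delta_i\kappa(s_{i-1})\le\sigma+\Delta_i^2$. Moreover, $pk\sigma\to I_1$ as $k\to\infty$. Hence
$$\sum_i\frac{a_i}p=\frac{I_1}{p\sigma}\le k,\qquad\max_i\Delta_i=o(1),\qquad pk\max_i\Delta_i\kappa(s_{i-1})\le I_1+o(1).\tag{10}$$

Let $\xi=\epsilon\beta(L)/20$ and $|T|=\lceil k^2(k+1)\xi^{-2}\ln(n+1)\rceil$. All capacities equal $B=\lceil\max L'/p\rceil$. The stream has $r$ batches of $b=\lfloor n/r\rfloor$ sources, followed by $n-rb$ sources with no neighbors. Start with $U_1=T$ and generate batch $i$ as follows.

1. Independently for $j=1,\dots,b$, form $\Gamma_{i,j}\subseteq U_i$ by including each target independently with probability $q_i$. Source $(i,j)$ has probability $p$ on $\Gamma_{i,j}$ and $0$ elsewhere.
2. After the batch has arrived, choose $J_i\in\{1,\dots,b\}$ uniformly at random. Call source $(i,J_i)$ *special*, and put $U_{i+1}=U_i\setminus\Gamma_{i,J_i}$.

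### 5.2. Theoretical Analysis

**Lemma 8.** *For all sufficiently large $k$ and all $n\ge r$, the following holds with probability at least $1-1/n$. We have $\mathrm{OPT}>0$, and every feasible integer vector that uses no special source has value at most $(\rho+\epsilon/2)\,\mathrm{OPT}$.*

**Proof.** Condition on $J_1,\dots,J_r$. The instance can then be generated by tossing an independent coin of bias $q_i$ for each source $(i,j)$ and each target $t$. The target belongs to $\Gamma_{i,j}$ if this coin succeeds and its coins for all earlier special sources fail. In particular, different targets are independent.

For a fixed target, $\Pr[t\in U_i]=\mathrm e^{-s_{i-1}}$. We can therefore introduce an exponential variable $\tau$ of mean $1$ such that $t\in U_i$ exactly when $\tau\ge s_{i-1}$. It is independent of the coins of the nonspecial sources.

*The optimum.* Let $\mathbf y^*$ put $a_i/p$ on the special source of batch $i$. It is feasible by (10) and the choice of $B$. A target in $U_i\setminus U_{i+1}$ is adjacent to the $i$-th special source and to no other special source. It contributes exactly $u(a_i)$ to $F(\mathbf y^*)$. The expected contribution of a target is therefore
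$$\sum_i(\mathrm e^{-s_{i-1}}-\mathrm e^{-s_i})\,u(a_i)=\beta(L)+o(1).\tag{11}$$
Here we used that $a_i\le\max L'$, and that $L'$ equals $a_i$ throughout $(s_{i-1},s_i)$ for all but a bounded number of indices $i$.

*Vectors without special sources.* Let $h$ be nondecreasing and concave on $\mathbb Z_+$, and let $x\in\mathbb Z_+$. Then
$$(1-q_i)h(0)+q_i\,\mathbb Eh(\mathrm{Bin}(x,p))\le\mathbb Eh(\mathrm{Bin}(x,pq_i))\le\mathbb Eh(\mathrm{Poi}(xp\Delta_i)).\tag{12}$$
The first inequality holds because $q\mapsto\mathbb Eh(\mathrm{Bin}(x,q))$ is concave. The second holds by stochastic domination, because $pq_i\le1-\mathrm e^{-p\Delta_i}$.

Fix a feasible integer vector $\mathbf x$ that uses no special source and spends $k_i$ units in batch $i$. Given $\tau$, the numbers of exposures from different sources are independent. Apply (12) to one source at a time. The conditional expected contribution of the target is then at most $\Phi(Y(\tau))$, where
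$$Y(\tau)=\sum_{i:\ s_{i-1}\le\tau}p\,k_i\Delta_i .$$
By concavity, $\Phi(Y)\le\Phi(L)+\Phi'(L)(Y-L)$. Integrating, exchanging the order of integration and using (10), we get
$$\int_0^\infty \mathrm e^{-\tau}\Phi(Y(\tau))\,d\tau\le\alpha(L)+\sum_ip\,k_i\Delta_i\kappa(s_{i-1})-I_1\le\alpha(L)+o(1),\tag{13}$$
uniformly in $\mathbf x$.

*Concentration.* Take $k$ so large that the errors in (11) and (13) are at most $\xi$. Each target contributes a number in $[0,k]$ to $F(\mathbf y^*)$ and to $f(\mathbf x)$. By Hoeffding's inequality, a one-sided deviation of $\xi|T|$ has probability at most $(n+1)^{-2k-2}$. There are at most $(n+1)^k$ feasible integer vectors.

Thus, with probability at least $1-1/n$, all vectors under consideration satisfy $f(\mathbf x)\le(\alpha(L)+2\xi)|T|$, and Lemma 2 gives
$$\mathrm{OPT}\ge F(\mathbf y^*)\ge(\beta(L)-2\xi)|T|>0 .$$
The quotient is at most $(\rho+\epsilon/4+\epsilon/10)/(1-\epsilon/10)\le\rho+\epsilon/2$. ∎

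**Lemma 9.** *Let $b>k$, and let $\pi_i$ be the probability that the output of a one-pass algorithm uses the special source of batch $i$.*

*(a) If the algorithm holds at most $S$ sources and outputs only held sources, then $\pi_i\le S/b$.*

*(b) If its entire memory between arrivals has at most $S$ bits, then $\pi_i\le(1+S/b)/\log(b/k)$.*

**Proof.** Condition on the coins of the algorithm, the earlier batches and their special indices. Write $J=J_i$ and $\Gamma_j=\Gamma_{i,j}$. The sets $\Gamma_1,\dots,\Gamma_b$ are independent and identically distributed. The state $Z$ of the algorithm after the batch is a function of these sets, and $J$ is uniform and independent of them. This proves (a).

For (b), let $H$ denote entropy and $I$ mutual information. Then
$$I(J;Z,\Gamma_J)=H(\Gamma_J\mid Z)-H(\Gamma_J\mid Z,J)\le H(\Gamma_1)-\frac1b\sum_jH(\Gamma_j\mid Z)=\frac1b\sum_jI(\Gamma_j;Z)\le\frac Sb .$$
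The last step uses the independence of the sets $\Gamma_j$.

The rest of the stream is generated from $\Gamma_J$ and fresh randomness. Let $K$ be the set of indices of batch $i$ used by the output, so that $|K|\le k$. By data processing, $H(J\mid K)\ge\log b-S/b$. On the other hand, let $\pi$ be the conditional probability that $J\in K$. Revealing whether this event occurs gives
$$H(J\mid K)\le1+\pi\log k+(1-\pi)\log b .$$
Comparing the two bounds and averaging over the conditioning proves (b). ∎

**Theorem 4.** *For all $\varphi$, $p$ and $\epsilon\in(0,1)$, there are constants $c>0$, $k_0$ and $B$ with the following property. Let $k\ge k_0$, and let $n$ be sufficiently large in terms of $k,\varphi,p,\epsilon$. Suppose that a randomized one-pass algorithm in the list model satisfies one of these conditions:*

*(a) it holds at most $cn/k^2$ sources and outputs only held sources, with no limit on its other memory;*

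*(b) it keeps at most $cn\log n/k^2$ bits between arrivals, and its output may name any sources.*

*Then $\mathbb Ef(\mathbf x)<(\rho(\varphi,p)+\epsilon)\,\mathrm{OPT}$ on some instance with $n$ sources, budget $k$, capacities $B$, probabilities in $\{0,p\}$ and $O_{\varphi,p,\epsilon}(k^3\log n)$ targets.*

**Proof.** Use the random instance of Section 5.1. We have $r\le(pI_0/I_1)k$. For large $n$, we also have $b\ge n/(2r)$ and $\log(b/k)\ge\frac12\log n$. Under either condition, Lemma 9 bounds the probability that the output uses some special source by
$$\frac{2r}{\log n}+4c\Big(\frac{pI_0}{I_1}\Big)^2 .$$
This is at most $\epsilon/4$ when $c$ is small and $n$ is large.

Interpret $f(\mathbf x)/\mathrm{OPT}$ as $1$ when $\mathrm{OPT}=0$. This quotient never exceeds $1$. By Lemma 8, its expectation over the instance and the algorithm is at most
$$\rho+\epsilon/2+1/n+\epsilon/4<\rho+\epsilon .$$
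We may assume $\rho+\epsilon\le1$, since otherwise any instance with $\mathrm{OPT}>0$ proves the claim. Some fixed instance then has expected quotient below $\rho+\epsilon$, and this instance has $\mathrm{OPT}>0$. ∎

Queries on held sources can be answered from their lists, so Theorem 4 also applies to the oracle model. For fixed $k$, a hard instance is described by $O(n\log n)$ bits. Beating $\rho(\varphi,p)$ by a constant therefore requires memory proportional to the whole input.

## 6. Conclusions and Future Work

For budget allocation with probabilities at most $p$, the optimal one-pass ratio in small memory is $\rho(p)$. The guarantee $1/2$ of [1] is best possible for this problem only at $p=1$. As $p\to0$, the ratio approaches at least $2/3$, but it never reaches $0.682$. In the list model, formula (2) gives the optimal ratio for every nondecreasing concave response.

Our oracle algorithm is randomized, makes $\tilde O(k)$ queries per source and queries infeasible vectors. We do not know whether $\rho(p)$ can be approached deterministically with the query complexity of StrDRS1, or with feasible queries only. Our results also leave open the optimal ratio for model (1) with $p<1$ and two or more passes.
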